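\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{paralist}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\view}{\mathsf{View}}

\begin{document}
\title{An Elementary Analysis of Differentially Private Iterative Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private iterative consensus, agents approach a common value by exchanging noisy messages, and an observer of all the messages must learn little about the initial value of any one agent. Huang, Mitra and Dullerud showed that averaging with geometrically decaying Laplace noise is differentially private, convergent and accurate, both with a server and over a graph. We give a short, self-contained proof of these guarantees, with the same constants and without their spectral condition on the graph.

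First, we prove privacy by tossing one coin per round, which treats the whole infinite execution at once. Next, we add up the clients' updates twice, once for the states and once for their squares. The first sum gives the error of the limit. The second telescopes, and gives mean square and almost sure agreement together. No matrices are used. Finally, we check that the privacy constant is exact and recover the tradeoff between privacy and accuracy.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $N$ agents each hold a real number, and that they wish to agree on something close to the average without disclosing their own numbers. Agreement alone is easy to arrange: in every round, each agent moves part of the way towards the mean of the values around it. Such iterations are a standard tool in load balancing, sensor fusion and vehicle coordination~\cite{BT89}. However, anyone who listens to the first round learns every initial value.

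Huang, Mitra and Dullerud~\cite{HMD12} adapted differential privacy~\cite{DMNS06} to this setting. In their mechanisms an agent moves a fraction $\sigma$ of the way towards the mean, and every message of round $t$ carries Laplace noise of scale $cq^t$. Their main result consists of three guarantees. When a server computes the mean, these read as follows.
\begin{itemize}
\item {\em Privacy.} If $1-\sigma<q<1$, the infinite stream of messages is $\epsilon$-differentially private with $\epsilon=\frac{q}{c(q+\sigma-1)}$.
\item {\em Convergence.} The difference between any two agents tends to $0$ in mean square.
\item {\em Accuracy.} With probability at least $1-b$, the agents converge to a value within $\frac{\sqrt2\,c\sigma}{\sqrt{bN(1-q^2)}}$ of the initial average.
\end{itemize}
These are Lemmas~1, 3 and~4 of~\cite{HMD12}. Lemmas~5, 6 and~8 there extend them to agents that communicate over a graph, with convergence established under a condition on the Laplacian eigenvalues. We prove all six statements from the definitions.

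In Section~\ref{sec:server} we prove privacy. As observed in~\cite{HMD12}, a change in one initial value is hidden by a decaying shift of that agent's noise. The usual proof then compares densities over $T$ rounds and passes to the limit. We instead sample the noise so that it {\em equals\/} the shifted noise whenever a biased coin shows heads. The privacy factor is the reciprocal of the probability that every coin shows heads.

In Section~\ref{sec:distributed} we prove convergence and accuracy on every connected graph, and this is where most of the saving lies. The analyses in~\cite{HMD12,NTC17} first use the spectrum of the Laplacian to show that disagreement contracts, and then control the noise. Contraction turns out to be unnecessary. In each round a nonnegative sum of squares loses at least the current disagreement and gains at most a multiple of the noise variance. The variances are summable, so the disagreements are summable too.

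Section~\ref{sec:prelims} fixes the definitions. After the proofs, Section~\ref{sec:discussion} compares them with the earlier ones, Section~\ref{sec:related} records the sources of the ideas, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelims}

We write $[N]=\{1,\dots,N\}$, and $e_k$ for the $k$th coordinate vector of $\reals^N$. The Laplace distribution $Lap(\beta)$ has density $p(u)=\frac1{2\beta}e^{-|u|/\beta}$, mean $0$ and variance $2\beta^2$. By the triangle inequality,
\begin{equation}
\label{eq:lap}
p(u)\ge e^{-|h|/\beta}\,p(u-h)\qquad\text{for all }u,h\in\reals.
\end{equation}
We will twice use the fact that if $Z_t\ge0$ and $\sum_t E[Z_t]<\infty$, then $\sum_t Z_t$ has finite mean and so is finite almost surely.

\subsection{Problem Statement}

There are $N$ clients. At the start of round $t=0,1,2,\dots$, client $i$ has a state $\theta_i(t)\in\reals$. The initial vector $\theta(0)$ is deterministic and secret. A set $C\subseteq[N]$ of clients, possibly empty, is compromised. The adversary is passive. Its observation, denoted $\view$, consists of all messages, the states of the server if there is one, and the states and random choices of the clients in $C$, over all rounds. Sets of observations are measurable with respect to the product Borel $\sigma$-algebra. The following notions are those of~\cite{HMD12}.

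\begin{definition}[Adjacency]
Initial vectors $\theta(0)$ and $\theta'(0)$ are $\delta$-{\em adjacent\/} if $\theta(0)-\theta'(0)=he_k$ for some $k\notin C$ and some $h$ with $|h|\le\delta$.
\end{definition}

\begin{definition}[Differential Privacy]
A mechanism is $\epsilon$-{\em differentially private\/} if, for every $\delta\ge 0$, the observations $\view$ and $\view'$ arising from any two $\delta$-adjacent initial vectors satisfy
\[
\Pr[\view\in\Obs]\le e^{\epsilon\delta}\Pr[\view'\in\Obs]
\]
for every measurable set $\Obs$.
\end{definition}

\begin{definition}[Convergence]
A mechanism {\em converges\/} if $E[(\theta_i(t)-\theta_j(t))^2]\to0$ for all $i,j$ and all $\theta(0)$.
\end{definition}

\begin{definition}[Accuracy]
A mechanism is $(b,r)$-{\em accurate\/} for a target $\bar\theta(0)$ if, for every $\theta(0)$, with probability at least $1-b$ all the $\theta_i(t)$ tend to a common limit within $r$ of $\bar\theta(0)$.
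\end{definition}

As in~\cite{HMD12}, the target is the initial average when there is a server, and a weighted initial average on a graph.

\section{The Client-Server Mechanism and its Analysis}
\label{sec:server}

The first mechanism of~\cite{HMD12} has parameters $c>0$ and $\sigma,q\in(0,1)$. It uses noises $\eta_i(t)\sim Lap(cq^t)$, independent over all $i$ and $t$. Round $t$ runs as follows.
\begin{enumerate}[(i)]
\item Each client $i$ reports $x_i(t)=\theta_i(t)+\eta_i(t)$.
\item The server stores and broadcasts $y(t)=\frac1N\sum_j x_j(t)$.
\item Each client $i$ sets $\theta_i(t+1)=(1-\sigma)\theta_i(t)+\sigma y(t)$.
\end{enumerate}

\subsection{Analysis}

Privacy does not depend on how the feedback is computed from the messages. To cover both mechanisms with one proof, we consider the rule
\begin{equation}
\label{eq:upd}
x_i(t)=\theta_i(t)+\eta_i(t),\qquad
\theta_i(t+1)=(1-\sigma_i)\theta_i(t)+\sigma_i y_i(t),
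\end{equation}
where $\sigma_i\in(0,1)$ and $y_i(t)$ is any fixed measurable function of the vector $x(t)$. The adversary sees $x(t)$, all the $y_i(t)$, and $\theta_i(t),\eta_i(t)$ for $i\in C$. Put $\sigma_m=\min_i\sigma_i$. For the client-server mechanism, $\sigma_m=\sigma$.

\begin{lemma}[Privacy]
\label{lem:pri}
If $q\in(1-\sigma_m,1)$, every mechanism of the form~\eqref{eq:upd} is $\epsilon$-differentially private with $\epsilon=\frac{q}{c(q+\sigma_m-1)}$.
\end{lemma}

\begin{proof}
Let $\theta(0)-\theta'(0)=he_k$ with $k\notin C$ and $|h|\le\delta$. We may assume $h\ne0$. Let $p_t$ be the density of $Lap(cq^t)$, and put
\[
h_t=(1-\sigma_k)^t h,\qquad a_t=e^{-|h_t|/(cq^t)}\in(0,1).
\]
By~\eqref{eq:lap}, the function $p_t(u)-a_tp_t(u-h_t)$ is nonnegative. Its integral is $1-a_t$, so there is a probability density $\rho_t$ with
\begin{equation}
\label{eq:mix}
p_t(u)=a_t\,p_t(u-h_t)+(1-a_t)\,\rho_t(u).
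\end{equation}

Run the mechanism from $\theta(0)$ with noise $\eta$, and from $\theta'(0)$ with the following noise $\eta'$. For $i\ne k$, let $\eta_i'(t)=\eta_i(t)$. For client $k$, in round $t$ toss a fresh independent coin that shows heads with probability $a_t$. On heads, let $\eta'_k(t)=\eta_k(t)+h_t$. On tails, draw $\eta_k'(t)$ independently from $\rho_t$. The $\eta_i'(t)$ are independent, and by~\eqref{eq:mix} they have densities $p_t$. So the second run has the correct distribution.

Let $H$ be the event that all coins show heads. It is independent of the first run, and
\[
\Pr[H]=\prod_{t\ge0}a_t\ \ge\ \exp\Big(-\frac{\delta}{c}\sum_{t\ge0}\Big(\frac{1-\sigma_m}{q}\Big)^t\Big)=e^{-\epsilon\delta}.
\]
On $H$, if $\theta(t)-\theta'(t)=h_te_k$, then $x(t)=x'(t)$. The two runs then receive the same feedback, and so $\theta(t+1)-\theta'(t+1)=h_{t+1}e_k$. By induction, on $H$ the runs differ only in the state $\theta_k$ and the noise $\eta_k$, which the adversary does not see. Therefore
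\[
\Pr[\view'\in\Obs]\ \ge\ \Pr[H\text{ and }\view\in\Obs]\ \ge\ e^{-\epsilon\delta}\Pr[\view\in\Obs].\qedhere
\]
\end{proof}

\begin{lemma}[Convergence]
\label{lem:con}
The client-server mechanism converges.
\end{lemma}

\begin{proof}
The common feedback cancels in differences, so in every execution $\theta_i(t)-\theta_j(t)=(1-\sigma)^t(\theta_i(0)-\theta_j(0))$.
\end{proof}

\begin{lemma}[Accuracy]
\label{lem:acc}
For every $b\in(0,1]$, the client-server mechanism is $\big(b,\frac{\sqrt2\,c\sigma}{\sqrt{bN(1-q^2)}}\big)$-accurate for the target $\frac1N\sum_i\theta_i(0)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:acc_dis} below to the complete graph with all $\sigma_i=\sigma$. In its notation, $n_i=N$ and $\gamma_i=N/\sigma$. The weights are thus equal, and $\tilde d=\sigma^2/N$.
\end{proof}

\section{The Distributed Mechanism}
\label{sec:distributed}

In the second mechanism of~\cite{HMD12}, the clients are the vertices of a connected undirected graph. Write $j\sim i$ if $j=i$ or $j$ is a neighbor of $i$, and let $n_i$ be the number of such $j$. Client $i$ has its own gain $\sigma_i\in(0,1)$, and the noise is as before. Round $t$ runs as follows.
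\begin{enumerate}[(i)]
\item Each client $i$ reports $x_i(t)=\theta_i(t)+\eta_i(t)$ to its neighbors.
\item It computes $y_i(t)=\frac1{n_i}\sum_{j\sim i}x_j(t)$.
\item It sets $\theta_i(t+1)=(1-\sigma_i)\theta_i(t)+\sigma_iy_i(t)$.
\end{enumerate}

\subsection{Analysis}

\begin{lemma}[Privacy]
\label{lem:pri_dis}
If $q\in(1-\sigma_m,1)$, then for every compromised set $C$ the distributed mechanism is $\epsilon$-differentially private with $\epsilon=\frac{q}{c(q+\sigma_m-1)}$.
\end{lemma}

\begin{proof}
The mechanism has the form~\eqref{eq:upd}, so Lemma~\ref{lem:pri} applies.
\end{proof}

The other two guarantees hold for every $q\in(0,1)$. Put $\gamma_i=n_i/\sigma_i$ and $\Delta_i=\theta_i(t+1)-\theta_i(t)$. An omitted time argument is always $t$. The update rule says that
\begin{equation}
\label{eq:step}
\gamma_i\Delta_i=\sum_{j\sim i}(x_j-\theta_i).
\end{equation}
Since the relation $\sim$ is symmetric, all $u,v\in\reals^N$ satisfy
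\begin{equation}
\label{eq:count}
\sum_i\sum_{j\sim i}(u_j-v_i)=\sum_i n_i(u_i-v_i).
\end{equation}
We apply~\eqref{eq:count} first to the squares of the messages and states, and then to the messages and states themselves.

\begin{lemma}[Convergence]
\label{lem:con_dis}
On every connected graph, and for all $i,j$, the difference $\theta_i(t)-\theta_j(t)$ tends to $0$ in mean square and almost surely.
\end{lemma}

\begin{proof}
Cauchy--Schwarz applied to~\eqref{eq:step} gives $\gamma_i\Delta_i^2\le\sigma_i\sum_{j\sim i}(x_j-\theta_i)^2$. Since $\theta_i(t+1)^2-\theta_i^2=2\theta_i\Delta_i+\Delta_i^2$, it follows that
\begin{align}
\gamma_i\big(\theta_i(t+1)^2-\theta_i^2\big)
&\le\sum_{j\sim i}\big[2\theta_i(x_j-\theta_i)+\sigma_i(x_j-\theta_i)^2\big]\notag\\
&=\sum_{j\sim i}\big[x_j^2-\theta_i^2-(1-\sigma_i)(x_j-\theta_i)^2\big].
\label{eq:square}
\end{align}
Each state is an affine function of finitely many earlier noises. Hence $\theta(t)$ is square integrable and independent of the centered vector $\eta(t)$, which gives
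\[
E[x_i^2-\theta_i^2]=2c^2q^{2t},\qquad E[(x_j-\theta_i)^2]\ge E[(\theta_j-\theta_i)^2].
\]
Let $V(t)=\sum_i\gamma_iE[\theta_i(t)^2]$. Sum~\eqref{eq:square} over $i$, use~\eqref{eq:count} with $u_j=x_j^2$ and $v_i=\theta_i^2$, and take expectations:
\begin{equation}
\label{eq:tele}
\sum_i\sum_{j\sim i}(1-\sigma_i)E[(\theta_j-\theta_i)^2]\ \le\ V(t)-V(t+1)+2c^2q^{2t}\sum_i n_i .
\end{equation}
As $V\ge0$, the partial sums over $t$ of the right side are at most $V(0)+\frac{2c^2}{1-q^2}\sum_in_i$. Thus $\sum_tE[(\theta_j(t)-\theta_i(t))^2]<\infty$ whenever $j\sim i$. So the difference across each edge tends to $0$ in mean square and almost surely. Any other difference is a sum of these along a path.
\end{proof}

The weighted average and the constant in the accuracy bound of~\cite{HMD12} are
\[
\bar\theta(t)=\frac1\Gamma\sum_i\gamma_i\theta_i(t),\qquad
\tilde d=\frac1{\Gamma^2}\sum_in_i^2,\qquad\text{where }\Gamma=\sum_i\gamma_i .
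\]

\begin{lemma}[Accuracy]
\label{lem:acc_dis}
For every $b\in(0,1]$, the distributed mechanism is $\big(b,\frac{\sqrt{2\tilde d}\,c}{\sqrt{b(1-q^2)}}\big)$-accurate for the target $\bar\theta(0)$.
\end{lemma}

\begin{proof}
Sum~\eqref{eq:step} over $i$ and use~\eqref{eq:count} with $u=x$ and $v=\theta$:
\begin{equation}
\label{eq:avg}
\bar\theta(t+1)-\bar\theta(t)=w(t),\qquad\text{where }w(t)=\frac1\Gamma\sum_in_i\eta_i(t).
\end{equation}
The $w(t)$ are independent and centered, and their standard deviations $\sqrt{2\tilde d}\,cq^t$ are summable. So $W=\sum_tw(t)$ converges in mean square. It also converges almost surely, because $\sum_tE|w(t)|<\infty$. Adding variances gives $E[W^2]=2\tilde dc^2/(1-q^2)$.

Each $\theta_i(t)-\bar\theta(t)$ is a fixed convex combination of the differences in Lemma~\ref{lem:con_dis}. Hence every $\theta_i(t)$ tends to $\bar\theta(0)+W$, almost surely and in mean square. The stated radius is $r=\sqrt{E[W^2]/b}$, and Chebyshev's inequality gives $\Pr[|W|>r]\le b$.
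\end{proof}

This completes the proof of all six guarantees.

\section{Discussion of the Results}
\label{sec:discussion}

Table~\ref{tab:compare} lists the tools used in~\cite{HMD12}, in the analysis of a closely related mechanism by Nozari, Tallapragada and Cort\'es~\cite{NTC17}, and here. Another route to convergence is to write the update with a stochastic matrix, quote the Perron--Frobenius theorem for its powers, and bound their convolution with the noise. That route takes the convergence of noiseless averaging as known. Lemma~\ref{lem:con_dis} proves the noisy statement directly.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{1.9cm}|p{3.1cm}|p{3.1cm}|p{2.2cm}}
 & \cite{HMD12} & \cite{NTC17} & Here\\ \hline
Privacy & noise shift, densities of finite prefixes, limit over horizons & the same steps & noise shift, one coin per round\\ \hline
Mean square agreement & Laplacian quadratic form, diagonalization, eigenvalue condition & dominated convergence, from the next row & sum~\eqref{eq:tele} over $t$\\ \hline
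Almost sure agreement & no separate argument on general graphs & Laplacian spectrum, input-to-state stability, Laplace tails & the same sum
\end{tabular}
\caption{Ingredients of the three analyses.}
\label{tab:compare}
\end{table}

The following remarks are not needed for the proofs. They show that the elementary argument gives nothing up.

\paragraph{The spectral condition.}
Let $\lambda_N$ be the largest Laplacian eigenvalue, and let $m$ and $M$ be the least and greatest of the numbers $1/\gamma_i$. Assumption~1 of~\cite{HMD12} is printed as $\lambda_N<M^2/(2m)$, while the proof there uses $\lambda_N<2m/M^2$. Lemma~\ref{lem:con_dis} needs neither. For example, a star on $N\ge2$ vertices with common gain $\sigma$ has $\lambda_N=N$, $m=\sigma/N$ and $M=\sigma/2$. Both conditions fail for it once $\sigma N^2\ge8$.

\paragraph{The rate.}
A geometric rate also follows from~\eqref{eq:tele}. Let $D(t)$ be its left side, and let
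\[
U(t)=\sum_i\gamma_iE[(\theta_i-\bar\theta)^2]=V(t)-\Gamma E[\bar\theta^2].
\]
Cauchy--Schwarz along a path gives $E[(\theta_i-\theta_j)^2]\le ND(t)/(1-\max_l\sigma_l)$ for all $i,j$. By convexity, $D(t)\ge\kappa U(t)$ with $\kappa=(1-\max_l\sigma_l)/(N\Gamma)\in(0,1)$. By~\eqref{eq:avg}, $E[\bar\theta(t)^2]$ is nondecreasing. So~\eqref{eq:tele} yields $U(t+1)\le(1-\kappa)U(t)+2c^2q^{2t}\sum_in_i$.

\paragraph{The privacy constant is exact.}
Use the notation of the proof of Lemma~\ref{lem:pri}, with $h=\delta>0$. From the observed feedback, the adversary can compute $z(0)=\theta_k(0)$ and $z(t+1)=(1-\sigma_k)z(t)+\sigma_ky_k(t)$. Then $x_k(t)-z(t)$ is the noise of client $k$ in the first run, and is that client's noise minus $h_t$ in the second. The event that $x_k(t)\ge z(t)$ for all $t<T$ therefore has probabilities $2^{-T}$ and $2^{-T}\prod_{t<T}a_t$ in the two runs. Suppose that an uncompromised client $k$ has $\sigma_k=\sigma_m$, and let $T\to\infty$. It follows that $\epsilon$ cannot be lowered, and that no finite $\epsilon$ works when $q\le1-\sigma_m$.

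\paragraph{The tradeoff.}
Eliminating $c$ between Lemmas~\ref{lem:pri} and~\ref{lem:acc} gives, for the client-server mechanism,
\[
r=\frac{\sqrt2\,\sigma q}{(q+\sigma-1)\sqrt{1-q^2}}\cdot\frac1{\epsilon\sqrt{bN}} .
\]
For fixed $\sigma$ and $q$, this is the $O\big(\frac{1}{\epsilon\sqrt{bN}}\big)$ radius of~\cite{HMD12}.

\section{Related Work}
\label{sec:related}

The mechanisms and their guarantees are due to Huang, Mitra and Dullerud~\cite{HMD12}. So are two ideas that we keep and derive again: the shift $(1-\sigma_k)^th$ of the noise, and the use of Chebyshev's inequality on the weighted average. Our proof differs in how the shift is turned into a bound on probabilities, and in the whole argument for convergence.

The closest later work is~\cite{NTC17}, which treats an unbiased variant of the mechanism. Its Proposition~5.2 and Remark~5.3 give almost sure and mean square convergence. It also finds the exact rate and the optimal parameters for that variant, and shows that private convergence to the exact average is impossible. We do not reprove those results. Recent papers on more general models use tools like those in the first two analyses of Table~\ref{tab:compare}. In~\cite{WZWZ26}, consensus with delays on directed graphs is proved through the Jordan form of the Laplacian and the Robbins--Siegmund theorem. In~\cite{MQL26}, privacy of gradient tracking is proved for finite transcripts and then extended to infinite ones.

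The decrease of a sum of squares under noiseless averaging is well known. See~\cite[Lemma~1]{NOOT09} for doubly stochastic weights, \cite{TN14,NL14} for weighted versions, and~\cite[Lemma~3.5]{CK24} for reversible systems. Summing such decreases against a summable perturbation is the idea behind the theorem of Robbins and Siegmund~\cite{RS71}, although we do not need that theorem. Inequality~\eqref{eq:square} is a version of the same decrease in which the noisy messages are kept whole, so that the noise enters only through its variance.

Splitting a distribution as in~\eqref{eq:mix} and tossing a coin is the classical coupling device associated with Doeblin~\cite{Lin92}. In differential privacy, related decompositions appear in the study of composition~\cite{KOV15} and of shuffling~\cite{BBGN19,FMT21}, and approximate couplings are a general proof method~\cite{BGGHS16}. None of these techniques is new. Our contribution is to show that, in these elementary forms, they suffice for the whole result of~\cite{HMD12}.

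\section{Conclusions and Future Directions}
\label{sec:conclusion}

The guarantees of private iterative consensus follow from two geometric series. The series $\sum_t((1-\sigma_m)/q)^t$ bounds from below the probability that two coupled runs look the same forever. The series $\sum_tq^{2t}$ controls both the total disagreement among the clients and the error of their limit.

The proof of privacy uses nothing about the graph, and the proof of convergence uses only symmetry and connectivity. It would be interesting to find an equally direct argument for directed graphs with delays, as in~\cite{WZWZ26}, where identity~\eqref{eq:count} is no longer available.

\begin{thebibliography}{99}

\bibitem{BBGN19} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy blanket of the shuffle model. In {\em CRYPTO}, 2019.

\bibitem{BGGHS16} G.~Barthe, M.~Gaboardi, B.~Gr\'egoire, J.~Hsu, and P.-Y. Strub. Proving differential privacy via probabilistic couplings. In {\em LICS}, 2016.

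\bibitem{BT89} D.~P. Bertsekas and J.~N. Tsitsiklis. {\em Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{CK24} B.~Chazelle and K.~Karntikoon. The $s$-energy and its applications. arXiv:2410.22341, 2024.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In {\em TCC}, 2006.

\bibitem{FMT21} V.~Feldman, A.~McMillan, and K.~Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In {\em FOCS}, 2021.

\bibitem{HMD12} Z.~Huang, S.~Mitra, and G.~Dullerud. Differentially private iterative synchronous consensus. In {\em WPES}, 2012. Numbering as in arXiv:1207.4262.

\bibitem{KOV15} P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. In {\em ICML}, 2015.

\bibitem{Lin92} T.~Lindvall. {\em Lectures on the Coupling Method}. Wiley, 1992.

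\bibitem{MQL26} M.~Maithripala, C.~Qiu, and Z.~Lin. Communication-efficient differentially private gradient tracking for distributed optimization via local updates. arXiv:2610.04854, 2026.

\bibitem{NL14} A.~Nedi\'c and J.~Liu. Lyapunov approach to consensus problems. arXiv:1407.7585, 2014.

\bibitem{NOOT09} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis. On distributed averaging algorithms and quantization effects. {\em IEEE Trans. Automat. Control}, 54, 2009. Numbering as in arXiv:0711.4179.

\bibitem{NTC17} E.~Nozari, P.~Tallapragada, and J.~Cort\'es. Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. {\em Automatica}, 81, 2017. Numbering as in arXiv:1512.09039.

\bibitem{RS71} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In {\em Optimizing Methods in Statistics}. Academic Press, 1971.

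\bibitem{TN14} B.~Touri and A.~Nedi\'c. Product of random stochastic matrices. {\em IEEE Trans. Automat. Control}, 59, 2014.

\bibitem{WZWZ26} M.-Y. Wang, X.~Zong, J.~Wang, and J.-F. Zhang. Differential privacy of initial histories in multi-agent consensus with communication delays. arXiv:2606.15135, 2026.

\end{thebibliography}

\end{document}
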